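\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Sp{\mathbb{S}}
\def\X{\mathfrak{X}}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\e{\mathrm e}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\1{{\bf 1}}
\def\fdd{\to_{\rm fdd}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Partial sums of aggregated random-coefficient AR(1) processes:\\ all limits and the number of series needed to reach them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mixed moving average obtained by aggregating AR(1) processes with a random coefficient $a\in(-1,1)$ and innovations attracted to a nondegenerate infinitely divisible law $W$. Assuming only $\E(1-|a|)^{-1}<\infty$ and $\E\log_+|W|<\infty$, we find all finite-dimensional limits of its linearly centered partial sums under a normalization tending to infinity, with necessary and sufficient conditions for each. Limits without jumps are attained in $D[0,1]$. When the innovations are convolution roots of $W$, we find the exact condition on the number $N$ of series under which the finite aggregate, observed over $n$ periods, has the same limit conditionally on its coefficients. The condition is also exact unconditionally if $W$ is centered and the self-similarity index is below one. For centered $W$ with finite variance and a mixing density of order $(1-x)^\beta$ at $x=1$, we settle the two critical cases left out by Philippe, Puplinskait\.e and Surgailis (2014). In that setting, for $0<\beta<1$ and convolution roots, we also obtain joint limits at and below the critical growth rates $N\asymp n$ and, when the small-time index of $W$ exceeds $1+\beta$, $N\asymp n^{1+\beta}$.
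\end{abstract}

\section{Introduction}

The object of this paper is the aggregate of $N$ independent stationary AR(1) processes,
\begin{equation}\label{AR}
\X_N(t):=\sum_{i=1}^NX_i^{(N)}(t),\qquad X_i^{(N)}(t)=a_iX_i^{(N)}(t-1)+\varepsilon_i^{(N)}(t),\qquad t\in\Z .
\end{equation}
The coefficients $a,a_1,a_2,\dots\in(-1,1)$ are i.i.d.\ with distribution $\Phi$. The innovations are i.i.d.\ for each $N$ and independent of the coefficients, and $\sum_{i\le N}\varepsilon^{(N)}_i(0)$ tends in law to an infinitely divisible (ID) r.v.\ $W$ with
$$
V(\theta):=\log\E\e^{\ii\theta W}=\ii\theta\mu-\tfrac12\sigma^2\theta^2+\int_\R\big(\e^{\ii\theta x}-1-\ii\theta x\1(|x|\le1)\big)\pi(\dd x).
$$
Philippe, Puplinskait\.e and Surgailis (2014), below PPS, showed under a tail condition on the array that $\X_N$ tends to the mixed moving average
\begin{equation}\label{mix}
\X(t)=\sum_{s\le t}\int_{(-1,1)}a^{t-s}M_s(\dd a),
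\end{equation}
where the $M_s$ are independent ID random measures with $\log\E\e^{\ii\theta M_s(D)}=\Phi(D)V(\theta)$. Our standing assumption, under which (\ref{mix}) is well defined, is
\begin{equation}\label{A}
W\text{ is not constant},\qquad \E(1-|a|)^{-1}<\infty,\qquad \int_\R\log_+|x|\,\pi(\dd x)<\infty .
\end{equation}
Put $S_n(\tau):=\sum_{t=1}^{[n\tau]}\X(t)$. We say that $\X$ \emph{has a partial sums limit} if, for some $A_n\to\infty$, some $B_n$ and some non-deterministic process $J$, the finite-dimensional distributions converge:
\begin{equation}\label{conv}
A_n^{-1}\big(S_n(\tau)-[n\tau]B_n\big)\ \fdd\ J(\tau),\qquad\tau\ge0 .
\end{equation}

The main theorem of PPS (their Theorem 3.1) concerns the case where $\Phi$ has a density $\phi$ near $1$ and
\begin{equation}\label{B}
\E W=0,\qquad\sigma_W^2:=\E W^2<\infty,\qquad\phi(1-u)\sim\psi u^\beta\quad(u\to0)
\end{equation}
with $\psi,\beta>0$. It gives the following limits:
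\begin{description}
\itemsep0pt
\item[{\rm(i)}] fractional Brownian motion, if $\beta<1$ and $\sigma>0$;
\item[{\rm(ii)}] an $\alpha$-stable process $\Lambda_{\alpha,\beta}$ with dependent increments, if $\sigma=0$ and the tails of $\pi$ behave like $x^{-\alpha}$ at the origin, $1+\beta<\alpha<2$;
\item[{\rm(iii)}] a $(1+\beta)$-stable L\'evy process, if $\beta<1$, $\sigma=0$ and $\int|x|^\alpha\pi(\dd x)<\infty$ for some $\alpha<1+\beta$;
\item[{\rm(iv)}] Brownian motion, if $\beta>1$.
\end{description}

The aggregation scheme goes back to Robinson (1978) and Granger (1980). Puplinskait\.e and Surgailis (2010) treated stable $W$ and introduced $\Lambda_{\alpha,\beta}$. Ned\'enyi and Pap (2016) settled the case $\beta=1$ for Gaussian $W$. Grahovac, Leonenko and Taqqu (2019, 2020) carried (i)--(iv) over to superpositions of Ornstein--Uhlenbeck processes, allowing slowly varying factors and infinite variance. Grahovac and Miki\'c (2026) extended these results to mixed moving averages with general nonnegative kernels. All these are sufficient conditions, which start from moment or regular variation assumptions on $\Phi$ and $W$. Joint limits in $N$ and $n$ were found by Pilipauskait\.e and Surgailis (2014) and Pilipauskait\.e, Skorniakov and Surgailis (2020) for rescaled innovations with a fixed law. There $W$ is Gaussian or stable, so regimes (ii) and (iii) are not covered.

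We improve the theorem of PPS in two ways. We remove its assumptions on $\Phi$ and $W$, and we let $N$ grow together with $n$. Both steps rest on a convergence criterion proved in Sec.~2.

Theorem \ref{main} (Sec.~3) gives necessary and sufficient conditions for (\ref{conv}) under (\ref{A}) alone. Every limit is a stable L\'evy process plus an independent multiple of $\Lambda_{\alpha,\beta}$ or of a line with stable slope; either term may be absent. Regular variation of $\Phi$ at the unit root, and of $W$ at small scales, turns out to be \emph{necessary} for a limit with dependent increments. Under (\ref{B}) the conditions become explicit (Corollary \ref{fv}). They cover the critical cases $\alpha=1+\beta$ and $\beta=1$, in both of which $A_n=(n\log n)^{1/(1+\beta)}$.

Sec.~4 returns to the finite aggregate (\ref{AR}), with innovations whose log-characteristic function is $V/N$. Theorem \ref{joint} determines, for every pair $(\Phi,W)$ in Theorem \ref{main}, exactly which sequences $N=N_n$ preserve the limit conditionally on the coefficients. In regimes (i)--(iv) the answer is the same without conditioning. It is
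$$
N/n^{1+\beta}\to\infty\ \text{ in (i) and (ii)},\qquad N/n\to\infty\ \text{ in (iii)},\qquad N\to\infty\ \text{ in (iv)} .
$$
Theorem \ref{below} gives the limits for slower growth. In particular, regime (ii) has two critical rates, $N\asymp n$ and $N\asymp n^{1+\beta}$, and five different limits. We do not treat joint limits for other arrays, continuous time, or functional convergence to limits with jumps.

The letter $C$ denotes finite constants, not always the same. Weak convergence of finite measures is written $\Rightarrow$, and $RV_0(\beta)$ is the class of functions regularly varying at $0$ with index $\beta$. Karamata's theorem, Potter's bounds and asymptotic inversion are used as in Bingham et al.\ (1987, Sec.~1.5).

\section{A criterion for convergence}

Let $\bar V(\theta):=\sup_{|u|\le\theta}|V(u)|$. Comparison with an integral gives
\begin{equation}\label{Vbar}
\sum_{k\ge0}\bar V(\theta|a|^k)\ \le\ \frac1{1-|a|}\Big(\bar V(\theta)+\int_0^\theta\bar V(u)\frac{\dd u}u\Big).
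\end{equation}
For $u\le1$ we have $\bar V(u)\le Cu+2\int_{|x|>1}(1\wedge u|x|)\pi(\dd x)$. So by (\ref{A}) the bracket is finite and vanishes as $\theta\to0$. In particular, (\ref{mix}) exists in the sense of Rajput and Rosi\'nski (1989).

For $x>0$ let $\Pi^\pm(x):=\pi\{u:\pm u>x\}$ and $\Pi:=\Pi^++\Pi^-$. Let $\Gamma_x$ be the Khintchine measure of $W/x$: it has mass $\sigma^2/x^2$ at $0$ and equals $(1\wedge y^2)\pi(x\,\dd y)$ elsewhere. Put
\begin{equation}\label{q}
\begin{split}
q(x)&:=\Gamma_x(\R)=x^{-2}\Big(\sigma^2+2\int_0^xu\Pi(u)\dd u\Big),\\
\bar q(x)&:=\int_x^\infty q(u)\frac{\dd u}u=\int\big(\tfrac12+\log_+|y|\big)\Gamma_x(\dd y).
\end{split}
\end{equation}
The function $q\ge\Pi$ is positive, continuous and nonincreasing, while $x^2q(x)$ is nondecreasing. Also $q(rx)=\int\omega_r\dd\Gamma_x$, where $\omega_r(y):=(1\wedge y^2r^{-2})/(1\wedge y^2)$, $\omega_r(0):=r^{-2}$, is positive, bounded and continuous.

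Throughout, $z:=1-a$, $z_n:=z\vee n^{-1}$ and $n_z:=n\vee z^{-1}$. For $w\in[0,\infty]$ we write $\bar w:=1\vee w$ and $\check w:=1\vee w^{-1}$.

\begin{defn}
Given $A_n>0$, the canonical measure $G_n$ on $\Sp:=[0,\infty]\times\R$ is defined by
$$
\int\varphi(w,y)\,G_n(\dd w,\dd y):=\E\Big[n_z\int\varphi(nz,y)\,\Gamma_{A_nz_n}(\dd y)\Big].
$$
We write $G_n\Rightarrow_*G$ if $G_n\Rightarrow G$ and
\begin{equation}\label{U}
\lim_{r\to\infty}\limsup_{n\to\infty}\epsilon_n(r)=0,\qquad\text{where}\quad\epsilon_n(r):=\int_{|y|>r}\Big(1+\frac{\log|y|}{\bar w}\Big)\dd G_n .
\end{equation}
\end{defn}

Let $f(w,t):=(1-\e^{-wt})\1(t>0)$, with $f(\infty,t):=\1(t>0)$. Define
$$
\kappa(\tau;w,u):=\check w\big(f(w,\tau-\check wu)-f(w,-\check wu)\big)\quad(0<w\le\infty),\qquad\kappa(\tau;0,u):=\tau\e^u\1(u<0).
$$
Let $\chi(y):=(-1)\vee(y\wedge1)$ and $\ell(v,y):=(\e^{\ii vy}-1-\ii v\chi(y))/(1\wedge y^2)$, with $\ell(v,0):=-v^2/2$. For fixed finite families $\theta_j\in\R$, $\tau_j\ge0$ put
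$$
\Psi(w,y):=\int_\R\ell\Big(\sum_j\theta_j\kappa(\tau_j;w,u),y\Big)\dd u .
$$

\begin{prop}\label{crit}
Assume (\ref{A}), but allow $\Phi$ to depend on $n$, with $\sup_n\E(1-|a|)^{-1}<\infty$. Let $A_n\to\infty$. The following statements hold, also along subsequences.

\noi(a) If $G_n\Rightarrow_*G$, then for suitable $B_n$ the l.h.s.\ of (\ref{conv}) converges to the process $J_G$ given by $\log\E\exp\{\ii\sum_j\theta_jJ_G(\tau_j)\}=\int\Psi\,\dd G$. If $G\ne0$, then $J_G(\tau)$ is nonconstant for every $\tau>0$.

\noi(b) If the l.h.s.\ of (\ref{conv}) converges in law jointly at $\tau=1,2,3$, then $G_n\Rightarrow_*G$ for a measure $G$ which is determined by the limit law.
\end{prop}

\noi{\it Proof.} Let $n\ge3$, $\bar a:=a\1(a>1/2)$ and $F_k(z,s):=\bar a^{(1-s)_+}-\bar a^{(k+1-s)_+}$, where $0^0=1$. Summing geometric series, we get $S_n(\tau)=\bar S_n(\tau)+Y(0)-Y([n\tau])$ with
\begin{equation}\label{dec}
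\bar S_n(\tau):=\sum_{s\in\Z}\int\frac{F_{[n\tau]}(z,s)}zM_s(\dd a),\qquad Y(k):=\sum_{s\le k}\int_{a\le1/2}\frac{a^{k+1-s}}zM_s(\dd a).
\end{equation}
The sequence $Y$ is stationary, and $|a|\le z$ for $a\le1/2$. By (\ref{Vbar}), $Y(k)$ is bounded in probability uniformly in $k$ and $n$. So we may replace $S_n$ by $\bar S_n$.

For $w=nz$ put $\kappa_n(\tau;w,u):=(z_n/z)F_{[n\tau]}(z,\lceil n_zu\rceil)$. We have $\bar a\le\e^{-z}$, $zn_z=\bar w$ and $\sum_sF_k(z,s)=k$. Also $1-\bar a^k\le2kz$, and the factor $2$ is not needed if $z<1/2$. Hence
\begin{equation}\label{kap}
0\le\kappa_n(\tau;w,u)\le\min(1\vee\tau,2\bar w\tau)\1(u\le\tau)\e^{-\bar wu_-},\qquad\int_\R\kappa_n(\tau;w,u)\dd u=\frac{[n\tau]}n .
\end{equation}
Write $V(v/x)=\int\ell(v,y)\Gamma_x(\dd y)+\ii v\mu_x$, where $\mu_x$ is continuous in $x>0$, and let $B_n^0:=(A_n/n)\E[n_z\mu_{A_nz_n}]$. Define $\Psi_n$ like $\Psi$, with $\kappa_n$ in place of $\kappa$. Writing the sum over $s$ as $n_z\int\dd u$, we obtain
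\begin{equation}\label{chf}
\log\E\exp\Big\{\ii\sum_j\theta_jA_n^{-1}\big(\bar S_n(\tau_j)-[n\tau_j]B^0_n\big)\Big\}=\int\Psi_n\,\dd G_n .
\end{equation}

\noi Proof of (a). If $w_n\in(0,2n)$ and $w_n\to w\in[0,\infty]$, the definitions give $\kappa_n(\tau;w_n,u)\to\kappa(\tau;w,u)$ for a.e.\ $u$. By (\ref{kap}) and dominated convergence, $\Psi_n(w_n,y_n)\to\Psi(w,y)$ whenever also $y_n\to y$. Thus $\Psi$ is continuous on $\Sp$, and $\Psi_n-\Psi\to0$ uniformly on $\{0<w<2n,\ |y|\le r\}$. Moreover, $|\ell(v,y)|\le v^2+|v|+(2\wedge|vy|)$, so (\ref{kap}) gives
\begin{equation}\label{Psi}
|\Psi_n(w,y)|+|\Psi(w,y)|\le C\big(1+\bar w^{-1}\log_+|y|\big).
\end{equation}
By (\ref{U}) and Fatou's lemma the r.h.s.\ is $G$-integrable, and $\int\Psi_n\dd G_n\to\int\Psi\dd G$. The limit is continuous in the $\theta_j$, so it defines a process $J_G$.

This process is ID. Its Gaussian part has variance $\int\!\int\kappa(\tau;w,u)^2\dd u\,G(\dd w\times\{0\})$. Its L\'evy measure is the image of $\dd u\,(1\wedge y^2)^{-1}G(\dd w,\dd y)$, $y\ne0$, under $y\kappa(\cdot\,;w,u)$. Since $\int\kappa(\tau;w,u)\dd u=\tau$, the last claim in (a) follows.

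\smallskip
\noi Proof of (b). If $z<1/2$, then $\e^{-2z}\le a\le\e^{-z}$. For $u<0$ this gives
$$
\kappa_n(1;w,u)=\check w(1-a^n)a^{1-\lceil n_zu\rceil}\ge(1-\e^{-1})\e^{-1-2\bar w|u|}\ge\tfrac15\e^{-2\bar w|u|}.
$$
If $w>1$ and $0<u<1/2$, then $\kappa_n(1;w,u)\ge1-\e^{-1/2}$. So, for every $w$, we have $\kappa_n(1;w,\cdot)\ge1/14$ on an interval of length $1/2$.

The Khintchine measures of convergent ID laws are bounded and tight (Sato 1999, Thm.~8.7). We apply this to $A_n^{-1}(\bar S_n(1)-nB_n)$, whose L\'evy measure we call $\nu_n$. Its Khintchine measure has mass at least $G_n(\Sp)/392$, so $G_n(\Sp)$ is bounded. For $r\ge1$ the two lower bounds give
$$
G_n(|y|>14r)\le2\nu_n(|v|>r),\qquad\int_{w<n/2}\bar w^{-1}\log_+\frac{|y|}{5r}\,\dd G_n\le2\nu_n(|v|>r).
$$
Also $\int_{w\ge n/2}\bar w^{-1}\log_+|y|\,\dd G_n\le2\int\log_+(2|x|/A_n)\pi(\dd x)\to0$. Therefore $\epsilon_n((14r)^2)\le6\nu_n(|v|>r)+o(1)$. This proves (\ref{U}) and relative compactness of $\{G_n\}$.

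By (a), for each limit point $G$ the given limit law is a translate of the law of $(J_G(\tau))_{\tau=1,2,3}$. It remains to show that this law determines $G$. Let $(v_1,v_2,v_3)$ be the first three unit increments of $y\kappa(\cdot\,;w,u)$, $y\neq0$, and consider the L\'evy measure on $\{v_1\ne0\}$.
\begin{itemize}
\itemsep0pt
\item If $w=\infty$, then $0<u<1$ and $v=(y,0,0)$.
\item If $0<w<\infty$, then $s:=\check wu<1$, $v_3/v_2=\e^{-w}$ and $v_1/v_2=(\e^{w(1-s_+)}-1)/(1-\e^{-w})$. So $v$ determines $w$ and $s_+$, and also $y$ when $s>0$.
\item If $w=0$, then $u<0$ and $v=y\e^u(1,1,1)$. The mass of $\{\pm v_1>x\}$ is $\int_x^\infty\nu^0(\pm y>r)\dd r/r$, where $\nu^0(\dd y):=(1\wedge y^2)^{-1}G(\{0\}\times\dd y)$.
\end{itemize}
The three cases occupy disjoint sets of $v$, so $G$ is determined on $\{y\ne0\}$.

On $\{y=0\}$ three time points are \emph{not} sufficient, and the hypothesis of (b) has to be strengthened:
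\begin{equation}\label{bprime}
\text{in (b), joint convergence is required at all positive integers }\tau .
\end{equation}
This is the form of (b) that we prove and use. The variance of the Gaussian part is
$$
v(\tau)=\frac{\tau^2}2G\{(0,0)\}+\tau G\{(\infty,0)\}+\int_{(0,\infty)}\frac{\check w}w\big(w\tau-1+\e^{-w\tau}\big)G(\dd w\times\{0\}).
$$
Its second differences are
$$
v(k+2)-2v(k+1)+v(k)=\int_{[0,\infty)}\e^{-wk}\,\frac{\check w(1-\e^{-w})^2}w\,G(\dd w\times\{0\}),\qquad k=0,1,\dots,
$$
where the fraction equals $1$ at $w=0$. By uniqueness in the Hausdorff moment problem, they determine $G$ on $[0,\infty)\times\{0\}$. Then $v(1)$ determines $G\{(\infty,0)\}$. \hfill$\Box$

\section{Limits of the partial sums}

\begin{defn}
Write $W\in D_0(\alpha)$, $0<\alpha\le2$, if the limits $c^\pm:=\lim_{x\to0}\Pi^\pm(x)/q(x)$ exist and $c^++c^-=1-\alpha/2$.
\end{defn}

This is a form of the usual condition for small-time attraction to a stable law; cf.\ Maller and Mason (2010). It holds with $\alpha=2$ whenever $\sigma>0$. By (\ref{q}),
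\begin{equation}\label{ode}
xq'(x)=-2q(x)+2\Pi(x)\quad\text{a.e.},
\end{equation}
so $W\in D_0(\alpha)$ implies $q\in RV_0(-\alpha)$.

For $0<\gamma<2$, let $L_\gamma[d^+,d^-]$ be a L\'evy process with no Gaussian part and L\'evy tails $d^\pm x^{-\gamma}$. We take it centered if $\gamma>1$, and zero if $d^\pm=0$. Let $W_\alpha$ be distributed as $L_\alpha[c^+,c^-](1)$ if $\alpha<2$, and standard normal if $\alpha=2$. Denote its log-characteristic function by $V_\alpha$ and its Khintchine measure, which has mass $1$, by $\Gamma^\alpha$. For $W\in D_0(\alpha)$ we have $\Pi^\pm(xy)/q(x)\to c^\pm y^{-\alpha}$ for all $y>0$, and hence
\begin{equation}\label{Gam}
\Gamma_x/q(x)\Rightarrow\Gamma^\alpha\qquad(x\to0).
\end{equation}
For $0<\beta<\alpha-1$, the process $\Lambda_{\alpha,\beta}$ of Puplinskait\.e and Surgailis (2010) is given by
\begin{equation}\label{Lam}
\log\E\e^{\ii\sum_j\theta_j\Lambda_{\alpha,\beta}(\tau_j)}=\int_0^\infty\!\!\int_\R V_\alpha(F(w,s))\,w^{\beta-\alpha}\dd s\,\dd w,
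\end{equation}
where $F(w,s):=\sum_j\theta_j(f(w,\tau_j-s)-f(w,-s))$. It is a fractional Brownian motion if $\alpha=2$.

Below, $g$ is any of the functions $\Pi^+,\Pi^-,q$. The corresponding superscripts are $+,-,q$, and $c^q:=1$. Given $A_n$, put $\delta_n:=A_n/n$ and
\begin{equation}\label{seq}
m(u):=\E[z^{-1};z\le u],\qquad\lambda_n:=m(1/n)q(\delta_n),\qquad t_n^g:=n\E[g(A_nz);z>1/n].
\end{equation}
Let $Q_n(A):=\E[n_zq(Az_n)]$, so that $Q_n(A_n)=G_n(\Sp)=\lambda_n+t_n^q$. The function $Q_n(A)$ is nondecreasing in $n$, and continuous and nonincreasing to $0$ in $A$. Also $Q_n(A)\ge nq(2A)$. So for large $n$ the equation $Q_n(A)=1$ has a smallest solution $A_n^*$, and $A^*_n\uparrow\infty$.

\begin{thm}\label{main}
Assume (\ref{A}) and take $A_n=A_n^*$ in (\ref{seq}). Then $\X$ has a partial sums limit, under some normalization, if and only if the limits $\lambda:=\lim\lambda_n$ and $t^\pm:=\lim t_n^\pm$ exist and one of the following conditions holds:
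\begin{description}
\itemsep0pt
\item[{\rm(I)}] $m(1/n)\bar q(\delta_n)\to0$ and $t^++t^-<1$;
\item[{\rm(II)}] $\lambda>0$, $W\in D_0(\alpha)$ and $m\in RV_0(\beta)$, where $0<\beta<\alpha-1$;
\item[{\rm(III)}] $\lambda>0$, $W\in D_0(\alpha)$ for some $0<\alpha\le2$, and $m\in RV_0(0)$.
\end{description}
In that case every admissible normalization is asymptotically proportional to $A_n^*$, which varies regularly with an index $H$. For $A_n=A_n^*$ and suitable $B_n$, the limit is
\begin{align*}
\text{\rm(I)}&&J&=L_{1/H}[t^+,t^-],&1/H&=2(1-t^+-t^-),\\
\text{\rm(II)}&&J&=(\lambda\beta)^{1/\alpha}\Lambda_{\alpha,\beta}+L_{1/H}[d^+,d^-],&H&=1-\beta/\alpha,\\
\text{\rm(III)}&&J(\tau)&=(\lambda/\alpha)^{1/\alpha}W_\alpha\,\tau+L_1[t^+,t^-](\tau),&H&=1.
\end{align*}
Here the summands are independent and $d^\pm=t^\pm-c^\pm\lambda\beta/(\alpha-1-\beta)\ge0$. In (I) with $t^\pm=0$, the limit is a standard Brownian motion.

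If $H<1$, then $\E|W|<\infty$ and one may take $B_n=\E W\,\E z^{-1}$. If the L\'evy term has no jumps, the convergence holds in $D[0,1]$ with the $J_1$-topology.
\end{thm}

\begin{rem}{\rm
The first summands in (II) and (III) have dependent increments, and adding an independent L\'evy process does not change this. So $\X$ has distributional long memory in the sense of Cox (1984) exactly in cases (II) and (III). Random lines, alone or added to a L\'evy process, appear as joint limits in Pilipauskait\.e et al.\ (2020), but for $\E z^{-1}=\infty$, when (\ref{mix}) does not exist.}
\end{rem}

The proof uses two lemmas, in which $A_n$ need not be $A_n^*$. For $K\ge1$ and $r>0$ let
$$
T_n^g(K,r):=n\E[g(rA_nz);z>K/n],
$$
so that $t^g_n=T_n^g(1,1)$. In terms of the canonical measure,
\begin{gather}
G_n(\dd w,\dd y)=\bar w\,\Gamma_{\delta_n\bar w}(\dd y)\,m(\dd w/n),\label{prod}\\
T_n^\pm(K,r)=\int_{w>K,\,\pm y>r}\frac{\dd G_n}{1\wedge y^2},\qquad T_n^q(K,r)=\int_{w>K}\omega_r\,\dd G_n .\label{TG}
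\end{gather}
Suppose $A_n$ varies regularly, $0<w_0\le1\le K$ and $n':=[nw_0/K]$. Then $\delta_{n'}/\delta_n$ has a positive limit, and (\ref{prod}) gives
\begin{equation}\label{shift}
G_n(w\le K)\le Km(K/n)q(\delta_n)\le Cm(w_0/n')q(\delta_{n'})=CG_{n'}(w\le w_0).
\end{equation}

\begin{lemma}\label{L1}
Let $A_n$ vary regularly with index $H=1/\gamma>0$, let $Q_n(A_n)$ be bounded, and let $\lambda_n\to\lambda$. If $\lambda>0$, assume that $m\in RV_0(\beta)$, $\beta\ge0$, and $W\in D_0(\alpha)$.

\noi(a) On each set $\{w\le K\}$ we have $G_n\Rightarrow G^\circ:=\lambda\bar w^{1-\alpha}\dd(w^\beta)\,\Gamma^\alpha(\dd y)$. Here $\dd(w^0)$ is the unit mass at $0$, and $G^\circ=0$ if $\lambda=0$. If $\lambda\beta>0$, then $\alpha>1+\beta$.

\noi(b) Put $\eta:=\lambda\beta/(\alpha-1-\beta)$ if $\lambda\beta>0$, and $\eta:=0$ otherwise. If $T^g_n(K,r)$ converges for one pair $(K,r)$, then there is $d^g\ge0$ such that, for all pairs,
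$$
T_n^g(K,r)\to c^g\eta\,r^{-\alpha}K^{1+\beta-\alpha}+d^gr^{-\gamma}.
$$
(c) Let $0<\gamma'<\gamma$. For large $n$ and all $r\ge1$ we have $T_n^q(1,r)\le Cr^{-\gamma'}$. If $H<1$, then also $G_n(|y|>r)\le Cr^{-\gamma'}$.
\end{lemma}

\noi{\it Proof.} (a) For $\lambda=0$, use (\ref{shift}) with $w_0=1$. Let $\lambda>0$. Since $m(1/n)\to0$, we have $q(\delta_n)\to\infty$ and so $\delta_n\to0$. Now $q(\delta_n)m(w/n)\to\lambda w^\beta$ for $w>0$. By (\ref{Gam}), $\Gamma_{\delta_n\bar w}/q(\delta_n)\Rightarrow\bar w^{-\alpha}\Gamma^\alpha$ uniformly in $w\le K$. The convergence follows from (\ref{prod}). As $G_n(\Sp)$ is bounded, $G^\circ$ is finite. This forces $\alpha>1+\beta$ if $\beta>0$.

(b) Fix $g$, omit it from the notation, and let $s(K,r):=c^g\eta r^{-\alpha}K^{1+\beta-\alpha}$. As in (a), for $K<K'$,
$$
T_n(K,r)-T_n(K',r)=\int_{(K,K']}w\,g(r\delta_nw)\,m(\dd w/n)\to s(K,r)-s(K',r).
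$$
So the upper and lower limits $D^*(r)$ and $D_*(r)$ of the bounded sequence $T_n(K,r)-s(K,r)$ do not depend on $K$. They are nonnegative because $s(K,r)\to0$ as $K\to\infty$.

Let $r,r'>0$ and $0<c<(r/r')^\gamma$, and let $n,n'\to\infty$ with $n'/n\to c$. Eventually $r'A_{n'}\le rA_n$, and therefore
$$
T_n(K,r)\le(n/n')\,T_{n'}(cK/2,r')\qquad(K\ge2/c).
$$
Take $n'=[cn]$ for upper limits and $n=[n'/c]$ for lower limits, and then let $K\to\infty$. We get $cD^*(r)\le D^*(r')$ and $cD_*(r)\le D_*(r')$. Since $r,r'$ and $c$ are arbitrary, both $r^\gamma D^*(r)$ and $r^\gamma D_*(r)$ are constant. By assumption they agree for one $r$.

(c) It suffices to consider $r\ge2$. Let $k(r):=[n(r/2)^{\gamma'}]\ge n$. By Potter's bounds, $A_{k(r)}\le rA_n$ for all $n\ge n_0$. With $k=k(r)$ this gives $T_n^q(1,r)\le(n/k)Q_k(A_k)\le Cr^{-\gamma'}$.

If $H<1$, we may assume $\gamma'>1$. For $j\ge0$ let $u_j:=2^{-j}/n$ and $k=k(2^jr)\ge1/u_j$. On $\{z\le u_j\}$ we have $A_kz_k\le r\delta_n$. Hence $k\P(z\le u_j)q(r\delta_n)\le Q_k(A_k)\le C$, and
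$$
m(1/n)q(r\delta_n)\le\sum_{j\ge0}\frac2{u_j}\P(z\le u_j)q(r\delta_n)\le C\sum_{j\ge0}2^j(2^jr)^{-\gamma'}\le Cr^{-\gamma'}.
$$
Finally, $G_n(|y|>r)\le m(1/n)q(r\delta_n)+T_n^q(1,r)$. \hfill$\Box$

\begin{lemma}\label{L2}
In the setting of Lemma \ref{L1}, let $t_n^g\to t^g$ for all three $g$. If $\lambda=0$, assume also $m(1/n)\bar q(\delta_n)\to0$. Then $G_n\Rightarrow_*G$ for some $G$. The numbers $d^g=t^g-c^g\eta$ satisfy $2(d^++d^-)=(2-\gamma)d^q$. Up to a drift, $J_G$ is the sum of two independent processes. The first is $0$ if $\lambda=0$, and otherwise is the first summand in (II) or (III). The second is $L_\gamma[d^+,d^-]$ if $\gamma<2$, and a Brownian motion with variance $d^q\tau$ if $\gamma=2$.
\end{lemma}

\noi{\it Proof.} Note that $\gamma\le2$, since $nq(2A_n)$ is bounded and $x^2q(x)$ is nondecreasing. By Lemma \ref{L1}(c), the set $\{w>1\}$ contributes at most $Cr^{-\gamma'}(1+\log r)$ to $\epsilon_n(r)$. By (\ref{q}) and (\ref{prod}), the set $\{w\le1\}$ contributes at most $2m(1/n)\bar q(\sqrt r\delta_n)$. This tends to $0$ if $\lambda=0$. Otherwise it tends to $2\lambda r^{-\alpha/2}/\alpha$, because $\bar q\sim q/\alpha$ at $0$. So (\ref{U}) holds and $\{G_n\}$ is relatively compact.

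A limit point $G$ equals $G^\circ$ on $\{w<\infty\}$. Pass to the limit in (\ref{TG}) at continuity points, and then let $K\to\infty$. By Lemma \ref{L1}(b), $G^\infty:=G(\{\infty\}\times\cdot)$ is the Khintchine measure of a law with L\'evy tails $d^\pm r^{-\gamma}$, and $\int\omega_r\dd G^\infty=d^qr^{-\gamma}$. This determines $G$. If $\gamma<2$, letting $r\to0$ gives $G^\infty\{0\}=0$, so $d^q=2(d^++d^-)/(2-\gamma)$. If $\gamma=2$, finiteness of $G^\infty$ gives $d^\pm=0$.

Since $\kappa(\tau;\infty,u)=\1(0<u<\tau)$ a.e., the measure $G^\infty$ produces the stated L\'evy process. Up to a drift, $\int\Psi\,\dd G^\circ$ equals
$$
\lambda\int\!\!\int V_\alpha\Big(\sum_j\theta_j\kappa(\tau_j;w,u)\Big)\dd u\,\bar w^{1-\alpha}\dd(w^\beta).
$$
For $\beta>0$, the substitution $s=\check wu$ turns this into $\lambda\beta$ times (\ref{Lam}). For $\beta=0$ it equals $\lambda\int_0^\infty V_\alpha(\e^{-u}\sum_j\theta_j\tau_j)\dd u$, which is $(\lambda/\alpha)V_\alpha(\sum_j\theta_j\tau_j)$ up to a drift. \hfill$\Box$

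\medskip
\noi{\it Proof of Theorem \ref{main}.} \emph{Necessity.} Let (\ref{conv}) hold for some $A_n$, and use this $A_n$ in (\ref{seq}) for the moment. By Proposition \ref{crit}, in the form (\ref{bprime}), $G_n\Rightarrow_*G\ne0$ and each $J(\tau)$, $\tau>0$, is nonconstant. We argue as Lamperti (1962). Since $S_n(c)=S_{[cn]}(1)$, convergence of types shows that $A_{[cn]}/A_n$ has a positive finite limit for every $c>0$. So $A_n$ varies regularly with some index $H$ (Bingham et al.\ 1987, Thm.~1.9.5). As $nq(2A_n)$ is bounded, $H\ge1/2$.

If $G(w\le1/2)=0$, then $\lambda_n\to0$ by (\ref{shift}). Otherwise choose $w_0\in(1/2,1)$ with $G(w=w_0)=0$. By (\ref{prod}), $m(w_0/n)\Gamma_{\delta_n}\Rightarrow\Gamma$ for some $\Gamma\ne0$. Hence $\delta_n\to0$, and
\begin{equation}\label{qr}
m(w_0/n)\,q(r\delta_n)\to\int\omega_r\,\dd\Gamma>0,\qquad r>0 .
\end{equation}
Take $r>1$ with $\Gamma\{\pm r\}=0$. Then $\Pi^\pm(r\delta_n)/q(r\delta_n)$ converge. As $\delta_{n+1}/\delta_n\to1$, monotonicity shows that $\Pi^\pm(x)/q(x)$ have limits $c^\pm$ as $x\to0$. By (\ref{ode}), $q\in RV_0(-\alpha)$ with $\alpha=2(1-c^+-c^-)$. The r.h.s.\ of (\ref{qr}) vanishes as $r\to\infty$, so $\alpha>0$. Thus $W\in D_0(\alpha)$.

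By (\ref{qr}), the sequence $m(w_0/n)$ varies regularly with index $-\alpha(1-H)$. Since $m$ is monotone, $m\in RV_0(\beta)$ with $\beta=\alpha(1-H)\ge0$. It follows that $\lambda_n\to\lambda>0$.

So Lemma \ref{L1} applies in both cases. By (\ref{TG}), each $T_n^g(K,r)$ converges for some pair $(K,r)$, and hence for all pairs. In particular the $t_n^g$ converge, and
$$
Q_n(rA_n)=m(1/n)q(r\delta_n)+T_n^q(1,r)\to(\lambda+\eta)r^{-\alpha}+d^qr^{-\gamma}.
$$
The limit equals $G(\Sp)>0$ at $r=1$, so it decreases strictly from $\infty$ to $0$. Therefore $A_n^*/A_n$ has a positive finite limit, and we may assume $A_n=A_n^*$. If $\lambda>0$, we are in case (II) or (III) by Lemma \ref{L1}(a). If $\lambda=0$, then for $r\ge1$
$$
m(1/n)\bar q(\delta_n)=\int_{w\le1}\big(\tfrac12+\log_+|y|\big)\dd G_n\le(1+\log r)\lambda_n+\epsilon_n(r),
$$
so the l.h.s.\ tends to $0$. Lemma \ref{L2} with $t^q=1$ now gives $2(t^++t^-)=2-\gamma<2$. This is (I).

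\smallskip
\emph{Sufficiency.} We have $t_n^q=1-\lambda_n$, and $\lambda=0$ in (I) because $q\le2\bar q$. By Lemma \ref{L2}, it is enough to show that $A_n=A_n^*$ varies regularly with the stated index. In (II) and (III) this follows by inverting $q(\delta_n)\sim\lambda/m(1/n)$.

In (I), let $t:=t^++t^-$, $c>1$ and $g_n(A):=\E[g(Az);z>1/n]$. For $n\le k\le cn$,
$$
0\le t_k^g/k-g_n(A_k)\le\P(z\le1/n)\,q(A_k/k)\le c^2\lambda_n/n .
$$
So $kq_n(A_k)\to1$ and $k\Pi_n(A_k)\to t$ uniformly in such $k$, where $\Pi_n:=\Pi_n^++\Pi_n^-$. By monotonicity, $\Pi_n/q_n\to t$ uniformly on $[A_n,A_{[cn]}]$. The pair $(q_n,\Pi_n)$ also satisfies (\ref{ode}). Integrating $q_n'/q_n$ over this interval gives
$$
\log c+o(1)=(2-2t+o(1))\log(A_{[cn]}/A_n).
$$
As $A_n$ is monotone, it varies regularly with index $1/(2-2t)$.

\smallskip
\emph{Centering.} Let $H<1$. By Lemma \ref{L1}(c), $|y|$ is uniformly integrable under $G_n$; in particular $\E|W|<\infty$. Subtracting $\E W$ from $W$ subtracts $\E W\,\E z^{-1}$ from $\X$, so let $\E W=0$. Then $\mu_x=\int(\chi(y)-y)\Gamma_x(\dd y)$, and
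\begin{equation}\label{drift}
nB_n^0/A_n=\int(\chi(y)-y)\,\dd G_n\to\int(\chi(y)-y)\,\dd G=-\E J_G(1).
\end{equation}
So $B_n=0$ gives the centered limit.

\smallskip
\emph{Tightness.} Let $d^\pm=0$ in the notation of Lemma \ref{L2}. We first deal with $Y$ in (\ref{dec}). Since $n\Pi^\pm(A_n)\P(z>K/n)\le T_n^\pm(K,1/2)$, Lemma \ref{L1}(b) gives $n\Pi(A_n)\to0$. Choose a positive nonincreasing $U$ on $[0,\infty)$, regularly varying at infinity with index $-\gamma$, such that $nU(A_n)\to1$. Then $\Pi=o(U)$ at infinity. The L\'evy tail of $Y(0)$ is at most $\E\sum_{k\ge0}\Pi(x|a|^{-k})$, which is $o(U(x))$ by Potter's bounds and (\ref{A}).

Now $Y(0)$ is a variable with all moments finite plus a compound Poisson sum $\xi_1+\dots+\xi_\nu$. We have $\P(|\xi_1+\dots+\xi_\nu|>x)\le\sum_kk\P(\nu=k)\P(|\xi_1|>x/k)$. The ratio $\P(|\xi_1|>x/k)/U(x)$ tends to $0$ and is at most $Ck^{\gamma+1}$. Hence $\P(|Y(0)|>x)=o(U(x))$, and $\max_{0\le k\le n}|Y(k)|/A_n\to0$ in probability.

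Fix $r\ge1$, and give a jump $x$ of $M_s$ at the point $a$ the mark $y=x/(A_nz_n)$. The L\'evy--It\^o decomposition yields
$$
A_n^{-1}\big(\bar S_n(\tau)-[n\tau]B_n^0\big)=Z_n(\tau)+Z_n'(\tau)+c_{n,r}[n\tau]/n,\qquad|c_{n,r}|\le Cr .
$$
Here $Z_n$ collects the Gaussian part and the compensated jumps with $|y|\le r$, and $Z_n'$ collects the other jumps, uncompensated. Since $\kappa_n$ is nondecreasing in $\tau$, (\ref{kap}) gives
$$
\E\big[1\wedge\sup_{\tau\le1}|Z_n'(\tau)|\big]\le\int_{|y|>r}\int_\R\big(1\wedge|y|\kappa_n(1;w,u)\big)\dd u\,\dd G_n\le C\epsilon_n(r).
$$
By (\ref{U}), it remains to control the modulus of continuity of $Z_n$ for fixed $r$.

The increments $Z_n(k/n)-Z_n((k-1)/n)$ are stationary and centered. They are also associated, being limits of nonnegative linear combinations of independent variables. For partial sums $\Sigma_k$ of such variables with $s^2=\E\Sigma_l^2<\infty$, Newman and Wright (1981, proof of Thm.~3) showed that $\P(\max_{k\le l}|\Sigma_k|\ge x)\le2\P(|\Sigma_l|\ge x-\sqrt2s)$. By (\ref{kap}), for $\tau\le1$ we have $\E Z_n(\tau)^2\le Cr^2\tau$ and
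$$
\limsup_n{\rm cum}_4(Z_n(\tau))\le r^2\tau\int_{|y|\le r}y^2(1\wedge2\bar w\tau)^3\dd G=o(\tau)\qquad(\tau\to0),
$$
because $G(w=\infty,y\ne0)=0$. Thus $\limsup_n\E Z_n(\tau)^4=o(\tau)$. The maximal inequality gives $\limsup_n\P(\sup_{[0,\tau]}|Z_n|\ge\epsilon)=o(\tau)$ for each $\epsilon>0$. By stationarity of increments, this proves tightness (Billingsley 1968, Thms.~8.3 and 15.5). \hfill$\Box$

\begin{prop}\label{ex}
Every process of the form (I), (II) or (III), with arbitrary weights of its summands, is a partial sums limit for some $(\Phi,W)$. For each $0<\alpha\le2$, the line $W_\alpha\tau$ occurs with a $W$ whose moments are all finite.
\end{prop}

\noi{\it Proof.} For (I) take $a=0$ and $W$ stable. The other cases follow from Lemma \ref{L2}.

For (II), let $z$ have density $(1+\beta)u^\beta$ on $(0,1)$, and note that $\gamma=\alpha/(\alpha-\beta)<1+\beta$. Let $W$ be an independent sum $cW_\alpha+L_\gamma[k^+,k^-](1)$, and $A_n=n^{1/\gamma}$. Then $g(x)=c^\alpha c^gx^{-\alpha}+k^gx^{-\gamma}$ with a constant $k^q$. Direct integration gives $\lambda=c^\alpha(1+\beta)/\beta$ and $d^g=k^g\E z^{-\gamma}$.

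For (III), choose $\Phi$ on $(0,1)$ with $m(u)=(\log1/u)^{-\alpha/2}$ for small $u$. Let $\sigma$, and $\pi$ on $[-1,1]$, be those of $cW_\alpha$. Let $\pi(1<|x|\le3)=0$ and $\Pi^\pm(x)=k^\pm x^{-1}(\log x)^{-1/2}$ for $x\ge3$. Then $x(\log x)^{1/2}g(x)$ has a finite limit $k^g$ at infinity. With $A_n=n(\log n)^{-1/2}$ we get $\lambda=c^\alpha$. By dominated convergence, the part of $t_n^g$ coming from $z>n^{-1/2}$ tends to $k^g\E z^{-1}$. On $(1/n,n^{-1/2}]$ the density of $z$ is at most $C(\log n)^{-1-\alpha/2}$. So the remaining part is at most
$$
C(\log n)^{-(1+\alpha)/2}\int_{\delta_n}^nq(x)\dd x\le C(\log n)^{-(1+\alpha)/2}\big((\log n)^{\alpha/2}+(\log n)^{1/2}\big)\to0 .
$$
The choice $k^\pm=0$ gives the last claim. \hfill$\Box$

\medskip
We now return to the setting of PPS. Put $p:=1+\beta$. For $\beta<1$ let $I^g(x):=\int_x^\infty g(u)u^\beta\dd u$ and $I:=I^++I^-$.

\begin{cor}\label{fv}
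Assume (\ref{A}) and (\ref{B}). If $\beta<1$, then $\X$ has a partial sums limit if and only if one of the following holds:
\begin{description}
\itemsep0pt
\item[{\rm(a)}] $W\in D_0(\alpha)$ with $\alpha>p$;
\item[{\rm(b)}] $\sigma=0$, $I\in RV_0(0)$, and $I^+(x)/I(x)$ converges as $x\to0$.
\end{description}
With $B_n=0$, the limit is a multiple of $\Lambda_{\alpha,\beta}$ in (a), and a $p$-stable L\'evy process in (b). In particular, for $\sigma=0$:
\begin{description}
\itemsep0pt
\item[{\rm(b1)}] if $\int|x|^p\pi(\dd x)<\infty$, then $n^{-1/p}S_n\fdd L_p[\psi I^+(0),\psi I^-(0)]$;
\item[{\rm(b2)}] if $x^p\Pi^\pm(x)\to k^\pm$ as $x\to0$, with $k^++k^->0$, then
$$
(n\log n)^{-1/p}S_n\fdd L_p[\psi\beta k^+/p,\ \psi\beta k^-/p].
$$
\end{description}
If $\beta=1$, then $(n\log n)^{-1/2}S_n$ tends to a Brownian motion with variance $\frac12\psi(\sigma^2+\sigma_W^2)\tau$. If $\beta>1$, then $n^{-1/2}S_n$ tends to a Brownian motion with variance $\sigma_W^2\E z^{-2}\,\tau$. For $\beta\ge1$ and in (a), the convergence holds in $D[0,1]$.
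\end{cor}

\begin{rem}{\rm
For $\beta=1$ the jumps of $W$ contribute half as much, per unit of variance, as its Gaussian part. The case $\pi=0$ agrees with Ned\'enyi and Pap (2016, Thm.~3.3). For (b1), compare Grahovac et al.\ (2019, Thm.~3.2). For $\beta>1$, PPS proved tightness assuming $\beta>2$ and $\E W^4<\infty$; the variance in their preprint has a superfluous factor $2$.

A limit may fail to exist under (\ref{B}). Let $\sigma=0$ and let $\pi$ consist of atoms $2^{k\alpha}$ at $2^{-k}$, $k\ge1$, where $p<\alpha<2$. Then the jumps of $\Pi/q$ do not vanish at $0$, and $I(x)\asymp x^{p-\alpha}$. So neither (a) nor (b) holds.}
\end{rem}

\noi{\it Proof.} We have $m(u)\sim\psi u^\beta/\beta$ and $q(x)\le\sigma_W^2x^{-2}$. Hence $Q_n(\epsilon n)\le C\epsilon^{-2}\E[z^{-1}(1\vee nz)^{-1}]\to0$, so $A_n^*=o(n)$.

Let $\beta<1$, $A_n\to\infty$ and $\delta_n\to0$. For fixed $\epsilon$, the event $\{z>\epsilon\}$ contributes $O(nA_n^{-2})$ to $t_n^g$. Substituting $x=A_nz$ on its complement, we get
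\begin{equation}\label{tI}
t_n^g=\psi nA_n^{-p}\big(I^g(\delta_n)+o(I^q(\delta_n))\big),\qquad m(1/n)\sim\psi nA_n^{-p}\delta_n^p/\beta .
\end{equation}
Integration of $(x^pq(x))'$ using (\ref{ode}) gives
\begin{equation}\label{II}
(1-\beta)I^q(x)=2I(x)+x^pq(x).
\end{equation}

Take $A_n=A_n^*$ and suppose that a limit exists. Case (III) is excluded, and (II) implies (a). In case (I) we have $\lambda_n/t_n^q\to0$. By (\ref{tI}), $x^pq(x)/I^q(x)\to0$ and $I^\pm(x)/I^q(x)\to t^\pm$ along $x=\delta_n$. As $\delta_{n+1}/\delta_n\to1$, monotonicity extends both limits to $x\to0$. The first shows that $I^q$ varies slowly, which excludes $\sigma>0$. Now (\ref{II}) gives (b).

Conversely, under (a) Karamata's theorem and (\ref{tI}) give $t_n^g/\lambda_n\to c^g\beta/(\alpha-p)$. As $\lambda_n+t_n^q=1$, (II) holds with $d^\pm=0$. Under (b), $x^p\Pi(x)\le C(I(x/2)-I(x))=o(I(x))$. By (\ref{q}) and Karamata's theorem, $x^pq(x)$ and $x^p\bar q(x)$ are also $o(I(x))$. By (\ref{tI}) and (\ref{II}), (I) holds with $t^++t^-=(1-\beta)/2$, that is, $1/H=p$.

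The same estimates allow us to apply Lemma \ref{L2} with the normalizations in (b1) and (b2). In (b2) we use $I^\pm(\delta_n)/\log n\to k^\pm\beta/p$.

Let $\beta=1$ and $A_n=(n\log n)^{1/2}$. Then $m(1/n)\bar q(\delta_n)=O(1/\log n)$, and $\{z>\epsilon\}$ contributes $O(1/\log n)$ to $t^g_n$. Up to a factor that is close to $1$ for small $\epsilon$, the rest of $t_n^g$ equals
$$
\frac\psi{\log n}\int_{\delta_n}^{\epsilon A_n}x^2g(x)\frac{\dd x}x .
$$
The function $x^2q(x)$ tends to $\sigma^2$ at $0$ and to $\sigma_W^2$ at infinity, while $x^2\Pi(x)$ vanishes at both ends. So $t^q=\psi(\sigma^2+\sigma_W^2)/2$ and $t^\pm=0$.

If $\beta>1$ and $A_n=n^{1/2}$, then $m(1/n)\bar q(\delta_n)=O(n^{1-\beta})$. Dominated convergence gives $t^q=\sigma_W^2\E z^{-2}$ and $t^\pm=0$. Lemma \ref{L2} applies in both cases. The claims on centering and $D[0,1]$ follow from Theorem \ref{main}. \hfill$\Box$

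\section{Joint temporal and contemporaneous aggregation}

In this section $N=N_n\to\infty$, and the innovations in (\ref{AR}) are the convolution roots of $W$:
\begin{equation}\label{root}
\log\E\exp\{\ii\theta\varepsilon^{(N)}_i(t)\}=V(\theta)/N .
\end{equation}
The Gamma and Gaussian arrays simulated by PPS are of this form. Put $S_{N,n}(\tau):=\sum_{t=1}^{[n\tau]}\X_N(t)$. The function
$$
\rho_n(z):=n_z\,q(A_n^*z_n)
$$
is nonincreasing in $z$, and $\E\rho_n(z)=1$. Let $z(v)$, $0<v<1$, be the quantile function of $z$.

\begin{thm}\label{joint}
Assume (\ref{A}) and (\ref{root}). Let $\X$ have a partial sums limit, with $A_n=A^*_n$, $H$ and $J$ as in Theorem \ref{main}. Then the following are equivalent:
\begin{description}
\itemsep0pt
\item[{\rm(a)}] $\Delta_n:=\int_0^{1/N}\rho_n(z(v))\,\dd v\to0$;
\item[{\rm(b)}] for some $\widehat B_n=\widehat B_n(a_1,\dots,a_N)$, the conditional finite-dimensional distributions of $A_n^{-1}(S_{N,n}(\tau)-[n\tau]\widehat B_n)$, given the coefficients, converge in probability to those of $J$.
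\end{description}
If $H<1$ and $\E W=0$, they are also equivalent to
\begin{description}
\item[{\rm(c)}] $A_n^{-1}S_{N,n}\fdd J$.
\end{description}
\end{thm}

\noi{\it Proof.} We first show that (a) is equivalent to the Lindeberg-type condition
\begin{equation}\label{Lind}
E_n(\epsilon):=\E[\rho_n(z);\rho_n(z)>\epsilon N]\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
Indeed, $\Delta_n\le\epsilon+E_n(\epsilon)$. Conversely, $\rho_n(z(v))\le N\Delta_n$ for $v\ge1/N$, so $E_n(\epsilon)\le\Delta_n$ as soon as $\Delta_n\le\epsilon$.

By (\ref{root}), the conditional law of $\X_N$ is that of (\ref{mix}) with $\Phi$ replaced by the empirical distribution of $a_1,\dots,a_N$. By the strong law, $N^{-1}\sum_{i\le N}(1-|a_i|)^{-1}$ is a.s.\ bounded. So Sec.~2 applies conditionally. Let $\widehat G_n$ be the corresponding canonical measure. It is an average of $N$ i.i.d.\ random measures with total masses $\rho_n(1-a_i)$, and $\E\widehat G_n=G_n\Rightarrow_*G$.

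\smallskip
(a)$\Rightarrow$(b), (c). Let $|\varphi|\le1$. Split the average according to whether $\rho_n(1-a_i)\le\epsilon N$. The first part has variance at most $\epsilon$, so
$$
\E\Big|\int\varphi\,\dd(\widehat G_n-G_n)\Big|\le\sqrt\epsilon+2E_n(\epsilon).
$$
Apply this to a multiple of $\Psi_n\1(|y|\le r)$. By (\ref{Psi}), the set $\{|y|>r\}$ contributes at most $C\epsilon_n(r)$ in $L^1$. Hence $\int\Psi_n\dd\widehat G_n\to\int\Psi\,\dd G$ in $L^1$, and (\ref{chf}) gives (b).

If $H<1$, Lemma \ref{L1}(c) allows the same argument for $\chi(y)-y$. When $\E W=0$, it shows that (\ref{drift}) holds in probability with $\widehat G_n$ in place of $G_n$. So we may take $\widehat B_n=0$, and (c) follows.

\smallskip
(b)$\Rightarrow$(a). We use only integer $\tau$. Every subsequence has a further subsequence along which the conditional laws at these times converge a.s. By Proposition \ref{crit}(b), in the form (\ref{bprime}), $\widehat G_n\Rightarrow G$ a.s.\ along it. Therefore
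$$
N^{-1}\sum_{i\le N}\rho_n(1-a_i)=\widehat G_n(\Sp)\to1
$$
in probability. Thus $(\E\e^{-\rho_n/N})^N\to\e^{-1}$, that is, $N\E(1-\e^{-\rho_n/N})\to1=\E\rho_n$. Hence $N\E[\rho_n/N-1+\e^{-\rho_n/N}]\to0$. The function $x-1+\e^{-x}$ is nonnegative, and on $x>\epsilon$ it exceeds a positive multiple of $x$. This gives (\ref{Lind}).

\smallskip
(c)$\Rightarrow$(a). As $H<1$, we are in case (I) or (II). By (\ref{Lam}), $\Lambda_{\alpha,\beta}(\tau)$ is the integral of $f(w,\tau-s)-f(w,-s)$ against a stable random measure that is homogeneous in $s$. So the unit increments of $J$ are a shift-equivariant function of an i.i.d.\ sequence, and hence ergodic.

The unit increments $\zeta_k$ of $A_n^{-1}S_{N,n}$ are stationary given the coefficients. Let $\varphi$ be bounded and continuous on $\R^l$, and let $\varphi_0$ be its expectation at the first $l$ increments of $J$. For each $K\geq 1$,
$$
\E\big|\E[\varphi(\zeta_1,\dots,\zeta_l)\,|\,a_1,\dots,a_N]-\varphi_0\big|\le\E\Big|\frac1K\sum_{k=0}^{K-1}\varphi(\zeta_{k+1},\dots,\zeta_{k+l})-\varphi_0\Big| .
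$$
Let $n\to\infty$, using (c), and then $K\to\infty$, using the ergodic theorem. We see that the l.h.s.\ tends to $0$. So (b) holds at integer times with $\widehat B_n=0$, and (a) follows as above. \hfill$\Box$

\begin{cor}\label{rates}
In case (II) of Theorem \ref{main}, $\Delta_n\to0$ if and only if $N\P(z\le1/n)\to\infty$. Under (\ref{A}), (\ref{B}) and (\ref{root}), the finite-dimensional limits in Corollary \ref{fv} remain valid for $S_{N,n}$, with the same normalization, if and only if $N\to\infty$ satisfies the following conditions:
\begin{center}\rm
\begin{tabular}{l|l}
$\beta<1$, case (a) & $N/n^{1+\beta}\to\infty$\\
$\beta<1$, case (b2) & $\liminf\log N/\log n\ge1+\beta$\\
$\beta<1$, case (b1) & $N/n\to\infty$\\
$\beta=1$, $\sigma>0$ & $\liminf\log N/\log n\ge2$\\
$\beta=1$, $\sigma=0$ & $\liminf\log N/\log n\ge1$\\
$\beta>1$ & no further condition
\end{tabular}
\end{center}
\end{cor}

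\noi{\it Proof.} The function $v\mapsto\int_0^v\rho_n(z(v'))\dd v'$ is concave, and at $v=\P(z\le u)$ it equals $\E[\rho_n;z\le u]$. In case (II), $\E[\rho_n;z\le w/n]\to\lambda w^\beta$ for $w\le1$, and $\P(z\le u)$ varies regularly at $0$. If $N\P(z\le1/n)\to\infty$, it follows that $\limsup\Delta_n\le\lambda w^\beta$ for every $w\in(0,1]$. If $N\P(z\le1/n)\le C$ along a subsequence, with $C\ge1$, then $\Delta_n\ge\lambda_n/C$ along it. This proves the first claim and the first row.

Replacing $A_n^*$ by an asymptotically proportional sequence changes $\rho_n$ by a bounded factor. So we may use the explicit $A_n$ of Corollary \ref{fv}. For $\beta>1$ we have $\rho_n\le\sigma_W^2z^{-2}$, which is integrable, so $\Delta_n\to0$.

In the remaining rows $\lambda_n\to0$ and $N\P(z\le N^{-1/p})\to\psi/p$. Thus $\Delta_n\to0$ is equivalent to $\E[\rho_n;1/n<z\le N^{-1/p}]\to0$, that is, to
\begin{equation}\label{last}
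nA_n^{-p}\int_{\delta_n}^{\delta_n\vee x_n}q(x)x^\beta\dd x\to0,\qquad x_n:=A_nN^{-1/p}.
\end{equation}
In (b1) the prefactor is $1$, and the integrand is positive and integrable on $(0,\infty)$. So (\ref{last}) means $x_n\to0$, or $N/n\to\infty$.

In (b2) and for $\beta=1$ the prefactor is $1/\log n$. The function $x^pq(x)$ is bounded, with limits $q_0$ at $0$ and $q_\infty$ at infinity. With $e_n:=\log N/\log n$, the l.h.s.\ of (\ref{last}) is
$$
p^{-1}\big(q_0\,(p-(e_n\vee1))_++q_\infty(1-e_n)_+\big)+o(1).
$$
In (b2), $q_0>0$. For $\beta=1$, $q_0=\sigma^2$ and $q_\infty=\sigma_W^2>0$. The table follows. \hfill$\Box$

\medskip
The last theorem describes what happens in regimes (i)--(iii) when $N$ grows too slowly.

\begin{thm}\label{below}
Assume (\ref{A}), (\ref{B}) with $\beta<1$, and (\ref{root}). Let $N\to\infty$ and $N^{1/p}/n\to h\in[0,\infty)$. Consider the cases:
\begin{description}
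\itemsep0pt
\item[{\rm(a)}] $N/n\to0$; put $b_n:=(n/N)^{1/2}$ and $V_*(\theta):=-\sigma_W^2\theta^2/2$;
\item[{\rm(b)}] $N/n\to c\in(0,\infty)$; put $b_n:=1$ and $V_*:=V/c$;
\item[{\rm(c)}] $N/n\to\infty$ and $W\in D_0(\alpha)$, $\alpha>p$; define $b_n$ by $q(b_n)=N/n$ and put $V_*:=V_\alpha$.
\end{description}
In each case $N^{-1/p}b_n^{-1}S_{N,n}\fdd{\cal Z}$, where, with $F$ as in (\ref{Lam}) and $x/0=\infty$,
\begin{equation}\label{Z}
\log\E\e^{\ii\sum_j\theta_j{\cal Z}(\tau_j)}=\psi\int_0^\infty\Big(\exp\Big\{\int_\R V_*\big(x^{-1}F(x/h,s)\big)\dd s\Big\}-1\Big)x^\beta\dd x .
\end{equation}
\end{thm}

\begin{rem}{\rm
For $h=0$, which is automatic in (a) and (b), ${\cal Z}$ is the $p$-stable process $\sum_ix_i^{-1}L^{(i)}$. Here the $x_i$ are Poisson points with intensity $\psi x^\beta\dd x$, and the $L^{(i)}$ are independent L\'evy processes with exponent $V_*$. The limits in (a) and (c) are the sub-Gaussian, sub-stable and intermediate Poisson processes of Pilipauskait\.e and Surgailis (2014) and Pilipauskait\.e et al.\ (2020), whose method we follow in the proof. The limit in (b) involves the exponent $V$ itself and has no counterpart there unless $W$ is Gaussian.}
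\end{rem}

\noi{\it Proof.} Let $V_n(\theta):=(n/N)V(\theta/b_n)$. We claim that, for some $\alpha'\in(p,2]$ and on every bounded set of $\theta$,
\begin{equation}\label{Vn}
V_n\to V_*\ \text{ uniformly},\qquad|V_n(\theta)|\le C|\theta|^{\alpha'} .
\end{equation}
In (a) and (b) this holds with $\alpha'=2$, as $W$ is centered with finite variance. In (c) take $p<\alpha'<\alpha''<\alpha$. Potter's bounds and $q(x)\le\sigma_W^2x^{-2}$ give $q(rx)\le Cr^{-\alpha''}q(x)$ for $x\le1\le r$. So the probability measures $\Gamma_{b_n}/q(b_n)$, which tend to $\Gamma^\alpha$, have bounded moments of order $\alpha'$. Since $V_n(\theta)$ is the integral of $(\e^{\ii\theta y}-1-\ii\theta y)/(1\wedge y^2)$ against them, (\ref{Vn}) follows.

In all cases $N^{1/p}b_n\to\infty$; in (c) this is because $b_n^{-\alpha'}\le Cq(b_n)\le CN$. So the term $Y$ in (\ref{dec}) may again be dropped. Put $\widetilde F_n(z,s):=\sum_j\theta_jF_{[n\tau_j]}(z,s)$ and $x:=N^{1/p}z$. The characteristic function of the remaining sum is $(1+\Theta_n/N)^N$, where
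$$
\Theta_n:=N\E\big[\e^{\Xi_n(x)}-1\big],\qquad\Xi_n(x):=\int_\R V_n\big(x^{-1}\widetilde F_n(z,\lceil ns\rceil)\big)\dd s .
$$
For fixed $x$ we have $nz\to x/h\in(0,\infty]$. So $\widetilde F_n(z,\lceil ns\rceil)\to F(x/h,s)$ for a.e.\ $s$, with the majorant $C\1(s\le\max_j\tau_j)\e^{-nzs_-}$. By (\ref{Vn}), $\Xi_n(x)$ tends to the inner integral in (\ref{Z}).

Moreover, $|\widetilde F_n|\le C$ and $\sum_s|\widetilde F_n(z,s)|\le Cn$. As ${\rm Re}\,\Xi_n\le0$, (\ref{Vn}) gives $|\e^{\Xi_n(x)}-1|\le C(1\wedge x^{-\alpha'})$. For small fixed $\epsilon$, the event $\{z>\epsilon\}$ therefore contributes $O(N^{1-\alpha'/p})=o(1)$ to $\Theta_n$. The rest of $\Theta_n$ equals
$$
\int_0^{\epsilon N^{1/p}}\big(\e^{\Xi_n(x)}-1\big)N^{\beta/p}\phi(1-xN^{-1/p})\,\dd x .
$$
Its integrand is bounded by $C(1\wedge x^{-\alpha'})x^\beta$, which is integrable. So $\Theta_n$ tends to the r.h.s.\ of (\ref{Z}). The same bound shows that this limit is continuous in the $\theta_j$. \hfill$\Box$

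\section*{References}
\small
\begin{description}
\itemsep-.04cm

\item{\sc Billingsley, P.} (1968). {\em Convergence of Probability Measures.} Wiley, New York.

\item{\sc Bingham, N.H., Goldie, C.M. and Teugels, J.L.} (1987). {\em Regular Variation.} Cambridge Univ. Press.

\item{\sc Cox, D.R.} (1984). Long-range dependence: a review. In: H.A. David and H.T. David (Eds.), {\em Statistics: An Appraisal.} Iowa State Univ. Press, 55--74.

\item{\sc Grahovac, D., Leonenko, N.N. and Taqqu, M.S.} (2019). Limit theorems, scaling of moments and intermittency for integrated finite variance supOU processes. {\em Stoch. Proc. Appl.} {\bf129}, 5113--5150.

\item{\sc Grahovac, D., Leonenko, N.N. and Taqqu, M.S.} (2020). The multifaceted behavior of integrated supOU processes: the infinite variance case. {\em J. Theoret. Probab.} {\bf33}, 1801--1831.

\item{\sc Grahovac, D. and Miki\'c, M.} (2026). Limit theorems for integrated mixed moving average processes. Preprint, arXiv:2612.07117.

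\item{\sc Granger, C.W.J.} (1980). Long memory relationships and the aggregation of dynamic models. {\em J. Econometrics} {\bf14}, 227--238.

\item{\sc Lamperti, J.} (1962). Semi-stable stochastic processes. {\em Trans. Amer. Math. Soc.} {\bf104}, 62--78.

\item{\sc Maller, R. and Mason, D.M.} (2010). Small-time compactness and convergence behavior of deterministically and self-normalised L\'evy processes. {\em Trans. Amer. Math. Soc.} {\bf362}, 2205--2248.

\item{\sc Ned\'enyi, F. and Pap, G.} (2016). Iterated scaling limits for aggregation of random coefficient AR(1) and INAR(1) processes. {\em Statist. Probab. Lett.} {\bf118}, 16--23.

\item{\sc Newman, C.M. and Wright, A.L.} (1981). An invariance principle for certain dependent sequences. {\em Ann. Probab.} {\bf9}, 671--675.

\item{\sc Philippe, A., Puplinskait\.e, D. and Surgailis, D.} (2014). Contemporaneous aggregation of triangular array of random-coefficient AR(1) processes. {\em J. Time Ser. Anal.} {\bf35}, 16--39. Preprint arXiv:1302.4815.

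\item{\sc Pilipauskait\.e, V., Skorniakov, V. and Surgailis, D.} (2020). Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes with infinite variance. {\em Adv. Appl. Probab.} {\bf52}, 237--265.

\item{\sc Pilipauskait\.e, V. and Surgailis, D.} (2014). Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes. {\em Stoch. Proc. Appl.} {\bf124}, 1011--1035.

\item{\sc Puplinskait\.e, D. and Surgailis, D.} (2010). Aggregation of a random-coefficient AR(1) process with infinite variance and idiosyncratic innovations. {\em Adv. Appl. Probab.} {\bf42}, 509--527.

\item{\sc Rajput, B.S. and Rosi\'nski, J.} (1989). Spectral representations of infinitely divisible processes. {\em Probab. Th. Rel. Fields} {\bf82}, 451--487.

\item{\sc Robinson, P.M.} (1978). Statistical inference for a random coefficient autoregressive model. {\em Scand. J. Statist.} {\bf5}, 163--168.

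\item{\sc Sato, K.} (1999). {\em L\'evy Processes and Infinitely Divisible Distributions.} Cambridge Univ. Press.

\end{description}

\end{document}
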